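# Systems of Generalized Mixed Quasivariational Inclusions at the Critical Constant and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic system of quasivariational inclusions of Wan, Chen, Sun, and Yuan is known to be uniquely solvable when a product of Lipschitz constants is less than one. We study it when the product is at most one. Let $W$ be the sum of the ranges of the single-valued and the set-valued parts of the system. In a uniformly smooth Banach space, the system is solvable for every right-hand side in the interior of $\operatorname{conv}W$, and for none outside $W$. For every solvable right-hand side outside a $\sigma$-porous set, the solution is unique, and the original Mann-type algorithm converges strongly to it, provided that the errors are summable and $\sum\alpha_k(1-\alpha_k)=\infty$. The constant one cannot be increased. In a general Banach space, the solvable right-hand sides are dense in $W$ for all such systems if and only if the dual norm is strictly convex. As an application, the same condition characterizes the spaces in which the Bauschke–Moursi displacement formula holds for compositions of resolvents and averaged mappings.

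## 1. Introduction

Systems of variational inclusions grew out of the variational inequalities of Stampacchia [1] and describe equilibria of several interacting components. Verma [2] solved a system of two variational inequalities by projection methods, and Peng [3] treated cyclic systems of inclusions in Banach spaces. Wan et al. [4] introduced a more general cyclic system with relaxed cocoercive operators in $q$-uniformly smooth spaces. They proved existence, uniqueness, and strong convergence of Mann-type iterations when a product of Lipschitz constants is less than one. Later papers admit wider classes of operators but typically still rely on a strict contraction estimate (see, e.g., [5]). The systems with inverse strongly accretive operators considered by Qin et al. [6] and by Kamraksa and Wangkeeree [7] lead to a product equal to one. There, solvability is assumed, and strong convergence is obtained by modifying the iteration.

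In Hilbert spaces the critical case is accessible through monotone operator theory. Brézis and Haraux [8] gave conditions under which the range of a sum is almost the sum of the ranges. Bauschke [13] applied their theorem in a product space to prove the zero displacement conjecture for projections. Bauschke et al. [14] extended this to firmly nonexpansive mappings, and Bauschke and Moursi [15] determined the closure of the displacement range of a composition of averaged mappings. Calvert and Gupta [9] and Reich [10] obtained accretive versions of the Brézis–Haraux theorem under additional hypotheses on the duality mapping and the operators. Kohlberg and Neyman [12] and Reich [11] related the asymptotic behavior and the range of a single operator to the geometry of the dual space.

Generic uniqueness for monotone inclusions follows from the work of Kenderov [16], refined by Preiss and Zajíček [17]. Their arguments use monotonicity of the inverse operator, and the inverse of an accretive operator need not be accretive. The porosity results of Reich and Zaslavski [18] perturb the whole nonexpansive mapping, whereas we perturb only the right-hand side.

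The purpose of this paper is to carry the three conclusions of [4] to the critical constant. We assume only the nonstrict product condition (H) below, which also allows the operators to depend on both variables. In uniformly smooth spaces we describe the solvable right-hand sides up to the boundary of an explicit convex set (Theorems 3.3 and 3.5). For solvable right-hand sides outside a $\sigma$-porous set we prove uniqueness (Theorem 3.8) and strong convergence of the unmodified algorithm, with summable errors and $\sum\alpha_k(1-\alpha_k)=\infty$ (Theorem 4.2). The convex set may have empty interior, and in that case our criterion gives only approximate solvability. Finally, we show that the approximate solvability theorem, the zero displacement theorem, and the formula of [15] each hold exactly in the spaces with strictly convex dual (Theorem 5.1). In Hilbert spaces the range formulas follow from [8, 15]. To our knowledge, the characterization in Theorem 5.1 and the generic uniqueness and convergence theorems in uniformly smooth spaces are new.

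## 2. Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$. The range of an operator is denoted by $\operatorname{ran}$. If $E$ is smooth and $x\ne0$, then $j(x)$ is the unique unit functional with $\langle x,j(x)\rangle=\|x\|$, and we put $j(0)=0$. Strict convexity of $E^*$ implies that $E$ is smooth. The space $E$ is uniformly smooth if and only if $E^*$ is uniformly convex, and then $j$ is uniformly continuous on the unit sphere. Every $q$-uniformly smooth space is uniformly smooth.

*Definition 2.1.* An operator $M:E\to2^E$ is *accretive* if
$$\|x-y\|\le\|x-y+\lambda(u-v)\|\qquad(u\in Mx,\ v\in My,\ \lambda>0).$$
It is *$m$-accretive* if also $\operatorname{ran}(I+\lambda M)=E$ for all $\lambda>0$. In that case the resolvent $R^M_\lambda=(I+\lambda M)^{-1}$ is nonexpansive. A mapping $S:E\to E$ is *averaged* if $S=(1-\alpha)I+\alpha S'$ with $0<\alpha<1$ and $S'$ nonexpansive.

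By Kato's lemma [19], accretivity means that $\langle u-v,f\rangle\ge0$ for some unit functional $f$ norming $x-y$, whenever $x\neq y$, $u\in Mx$, and $v\in My$.

Let $n\ge2$, with indices read modulo $n$. Let $g_i:E\to E$ and $A_i:E\times E\to E$ be mappings, let $M_i$ be $m$-accretive, and let $\rho_i>0$. Given $p\in E^n$, we seek $x\in E^n$ such that
$$p_i\in x_i-g_i(x_{i+1})+\rho_i\big(A_i(x_{i+1},x_i)+M_i(x_i)\big),\qquad i=1,\dots,n.\tag{2.1}$$
The problem of [4] is the case $p=0$. Conversely, any $p$ can be absorbed into the $g_i$. Put $B_i(u,v)=g_i(u)-\rho_iA_i(u,v)$. Our hypothesis is the following.

**(H)** There are $\theta_i\ge0$ and $0\le\kappa_i<1$ such that
$$\|B_i(u,v)-B_i(u',v')\|\le\theta_i\|u-u'\|+\kappa_i\|v-v'\|,\qquad \prod_{i=1}^n\theta_i\le\prod_{i=1}^n(1-\kappa_i).$$

Some special cases are listed below.

(I) The Lipschitz condition in [4, Definition 2.6] forces $A_i$ to be independent of its second variable. The estimates (3.7) and (3.8) of [4] then give (H) with $\kappa_i=0$ and, in the notation of that paper,
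$$\theta_i=\big(1+qa_i\iota_i^q+c_q\iota_i^q-qb_i\big)^{1/q}+\big(1+q\rho_i\mu_i\tau_i^q+c_q\rho_i^q\tau_i^q-q\rho_i\nu_i\big)^{1/q}.$$
The assumption made there is $\prod\theta_i<1$.

(II) If $g_i=I$, $A_i(u,v)=\Psi_i(u)$, and $S_i=I-\rho_i\Psi_i$ is averaged, then (H) holds with $\theta_i=1$ and $\kappa_i=0$. By Xu's inequality [23], this covers inverse strongly accretive $\Psi_i$ in $q$-uniformly smooth spaces for small $\rho_i$, as in [6, 7].

(III) If $g_i=I$ and $A_i=0$, the solutions for $p=0$ are the cycles $x_i=R^{M_i}_{\rho_i}(x_{i+1})$ of $n$ resolvents.

Define operators on $E^n$ by
$$Nx=\big(B_i(x_{i+1},x_i)\big)_i,\qquad Mx=\prod_i\rho_iM_i(x_i),\qquad L=I-N+M.$$
Then (2.1) reads $p\in Lx$. We write
$$\mathcal S=\operatorname{ran}L,\qquad W=\operatorname{ran}(I-N)+\operatorname{ran}M.$$
Thus $\mathcal S$ is the set of solvable right-hand sides, and $\mathcal S\subset W$.

*Definition 2.2.* A subset $Z$ of a Banach space is *porous* if there is $\beta>0$ such that every open ball of radius $s$ contains an open ball of radius $\beta s$ disjoint from $Z$. A countable union of porous sets is *$\sigma$-porous*. Such a set is of the first category.

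**Lemma 2.3** (see [20, 21]). *A uniformly smooth space has normal structure: every bounded convex set $C$ of positive diameter contains a point $y$ with $\sup_{x\in C}\|x-y\|<\operatorname{diam}C$. Every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.*

Consequently, a nonexpansive mapping $T$ of such a space has a fixed point whenever $\|z_k-Tz_k\|\to0$ for a bounded sequence $(z_k)$. Indeed, $\{y:\limsup\|y-z_k\|\le r\}$ is bounded, closed, convex, and invariant, and it is nonempty for large $r$.

**Lemma 2.4** (see [22]). *Let $T$ be a nonexpansive self-mapping of a bounded convex subset $C$ of a normed space. Let $y_0\in C$ and $y_{k+1}=(1-\alpha_k)y_k+\alpha_kTy_k$, where $\alpha_k\in[0,1]$ and $\sum\alpha_k(1-\alpha_k)=\infty$. Then $\|y_k-Ty_k\|\to0$.*

**Lemma 2.5.** *Assume (H). There are $w_i>0$ such that, in the space $X=E^n$ with norm $(\sum w_i\|x_i\|^2)^{1/2}$, the mapping $N$ is nonexpansive and the operators $M$ and $L$ are $m$-accretive.*

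*Proof.* Enlarging the $\theta_i$, we may suppose that they are positive and that $\prod\theta_i=\prod(1-\kappa_i)$. Then there are $s_i>0$ with $s_i\theta_i=(1-\kappa_i)s_{i+1}$ for all $i$. Put $w_i=s_i^2/(1-\kappa_i)$ and $d_i=s_i\|x_i-y_i\|$. By (H),
$$s_i\|(Nx-Ny)_i\|\le(1-\kappa_i)d_{i+1}+\kappa_id_i .$$
Convexity of the square gives
$$\|Nx-Ny\|^2\le\sum_i\Big(d_{i+1}^2+\frac{\kappa_i}{1-\kappa_i}d_i^2\Big)=\|x-y\|^2 .$$
The $m$-accretivity of $M$ is checked coordinatewise. Since $\langle(I-N)x-(I-N)y,f\rangle\ge0$ for every unit functional $f$ norming $x-y$, the operator $L$ is accretive. Finally, $a\in x+\lambda Lx$ if and only if $x$ is a fixed point of the strict contraction $x\mapsto R^M_{\lambda/(1+\lambda)}\big((a+\lambda Nx)/(1+\lambda)\big)$. □

As a finite $\ell^2$-sum, $X$ inherits from $E$ both uniform smoothness and strict convexity of the dual. In case (II) we take $w_i=1$.

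**Lemma 2.6.** *Let $W_1\subset W_2\subset\cdots$ be subsets of a Banach space with $0\in\operatorname{int}\operatorname{conv}\bigcup W_k$. If continuous linear functionals $f^l$ satisfy $\liminf_l\inf_{W_k}f^l\ge0$ for every $k$, then $\|f^l\|\to0$.*

*Proof.* Let $C_k=\overline{\operatorname{conv}}\,W_k$. The closed symmetric convex sets $C_k\cap(-C_k)$ cover a ball. By Baire's theorem, one of them contains a ball of radius $\delta>0$ about $0$. For this $k$ we have $\inf_{W_k}f^l\le-\delta\|f^l\|$. □

## 3. Existence Theorems

In this section we determine the solvable right-hand sides and then turn to uniqueness. Hypothesis (H) is in force in Lemmas 3.1 and 3.2. For $t>0$ and $k\in\mathbb N$ put
$$z_t=R^L_t(0),\qquad W_k=\{u-Nu+m:\ m\in My,\ \|u\|,\|y\|,\|m\|\le k\}.$$
The sets $W_k$ are bounded and increase to $W$.

Suppose that $X$ is smooth, and let $w=u-Nu+m$ with $m\in My$. Write $\phi=j(y-z_t)$ and $\psi=j(u-z_t)$. We have $-z_t/t=z_t-Nz_t+m_t$ for some $m_t\in Mz_t$. Since $M$ is accretive and $N$ is nonexpansive,
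$$\langle w+z_t/t,\phi\rangle\ge\langle u-z_t,\phi\rangle-\|u-z_t\|=\langle u-z_t,\phi-\psi\rangle\ge\langle u-y,\phi-\psi\rangle .$$
The last step uses $\langle y-z_t,\phi-\psi\rangle\ge0$. Moreover, $\langle-z_t,\phi\rangle\ge\|z_t\|-2\|y\|$. Hence
$$\langle w,j(y-z_t)\rangle\ge\frac{\|z_t\|-2\|y\|}{t}+\langle u-y,\ j(y-z_t)-j(u-z_t)\rangle.\tag{3.1}$$

The next lemma extracts a functional from the resolvent path, as is done for one operator in [11, 12]. The point here is that the functional bounds all of $W$, and not only $\operatorname{ran}L$.

**Lemma 3.1.** *Let $E^*$ be strictly convex, and suppose that $d=\operatorname{dist}(0,\mathcal S)>0$. Then there is a unit functional $f\in X^*$ with $f\ge d$ on $W$.*

*Proof.* Since $-z_t/t\in Lz_t$, we have $\|z_t\|\ge td$. If $v\in Ly$, then $y=R^L_t(y+tv)$, so $\|z_t-y\|\le\|y\|+t\|v\|$. It follows that $\|z_t\|/t\to d$ as $t\to\infty$. For $s<t$ we have $z_t=R^L_s((1-s/t)z_t)$, and therefore
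$$\|z_t-z_s\|\le(1-s/t)\|z_t\|\le\|z_t\|-sd .$$

Fix a free ultrafilter on $\mathbb N$. For $y\in X$, let $f_y$ be the weak* limit of $j(y-z_t)$, $t\in\mathbb N$, along it. For $s<t$,
$$\langle y-z_s,j(y-z_t)\rangle\ge\|y-z_t\|-\|z_t-z_s\|\ge sd-\|y\|.$$
Thus $\langle-z_s,f_y\rangle\ge sd-2\|y\|$ for every $s$. Add this inequality for two points $y$ and $u$, divide by $\|z_s\|$, and let $s\to\infty$. We obtain $\|f_y+f_u\|\ge2$, while $\|f_y\|,\|f_u\|\le1$. By strict convexity of $X^*$, all the $f_y$ coincide with one unit functional $f$. Passing to the limit in (3.1) gives $\langle w,f\rangle\ge d$ for every $w\in W$. □

**Lemma 3.2.** *Let $E$ be uniformly smooth, and suppose that $0\notin\mathcal S$. Then there are unit functionals $f^l\in X^*$ such that $\liminf_l\inf_{W_k}f^l\ge0$ for every $k$.*

*Proof.* We have $z_l=R^L_1(z_l-z_l/l)$, so $\|z_l-R^L_1z_l\|\le\|z_l\|/l$. If $(z_l)$ had a bounded subsequence, Lemma 2.3 would give a fixed point of $R^L_1$, which is a zero of $L$. Hence $\|z_l\|\to\infty$.

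Put $f^l=j(-z_l)$ for large $l$, and fix $k$. By uniform continuity of $j$ on the sphere,
$$\varepsilon_l=\sup_{\|y\|\le k}\|j(y-z_l)-f^l\|\to0 .$$
For $w\in W_k$, inequality (3.1) gives $\langle w,f^l\rangle\ge-2k/l-(\|w\|+4k)\varepsilon_l$. Since $W_k$ is bounded, the proof is complete. □

**Theorem 3.3.** *Assume (H).*

(i) *If $E^*$ is strictly convex, then $\overline{\mathcal S}=\overline W=\overline{\operatorname{conv}}\,W$.*

(ii) *If $E$ is uniformly smooth, then $\operatorname{int}\operatorname{conv}W\subset\mathcal S\subset W$.*

*Proof.* Replacing $g_i$ by $g_i+p_i$ preserves (H) and translates both $\mathcal S$ and $W$ by $-p$. It therefore suffices to consider $p=0$. If $0\notin\overline{\mathcal S}$, then $0\notin\overline{\operatorname{conv}}\,W$ by Lemma 3.1. Together with $\mathcal S\subset W$, this proves (i). If $0\notin\mathcal S$, then $0\notin\operatorname{int}\operatorname{conv}W$ by Lemmas 3.2 and 2.6. This proves (ii). □

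The scheme of part (ii), regularization followed by a category argument, is that of [8] and its accretive versions [9, 10]. Part (i) uses no uniformity of the norm.

**Corollary 3.4.** *Let $E$ be uniformly smooth, and assume (H).*

(i) *System (2.1) with $p=0$ is solvable for every choice of $m$-accretive $M_1,\dots,M_n$ if and only if $I-N$ is surjective.*

(ii) *If at least one $M_i$ is surjective, then (2.1) is solvable for every $p$.*

*Proof.* (i) If $I-N$ is surjective, then $W=E^n$. For the converse, take constant operators $M_i$.

(ii) Fix $p$, a point $x_i$, and elements $m_l\in\operatorname{ran}M_l$ for $l\ne i$. Since $\kappa_l<1$, the equations $x_l=B_l(x_{l+1},x_l)+p_l-\rho_lm_l$ can be solved successively for $l=i-1,i-2,\dots,i+1$. Then choose $m_i\in\operatorname{ran}M_i=E$ to match the $i$th coordinate of $p$. Thus $W=E^n$. □

In case (II) the criterion involves only the ranges of the individual operators.

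**Theorem 3.5.** *In case (II), put $V=\sum_{i=1}^n\rho_i(\operatorname{ran}\Psi_i+\operatorname{ran}M_i)$ and $\Sigma p=p_1+\dots+p_n$.*

(i) *If $E^*$ is strictly convex, then $p\in\overline{\mathcal S}$ if and only if $\Sigma p\in\overline V$.*

(ii) *If $E$ is uniformly smooth, then (2.1) is solvable whenever $\Sigma p\in\operatorname{int}\operatorname{conv}V$, and it is solvable only if $\Sigma p\in V$.*

*Proof.* Since $\sum_i(x_i-S_ix_{i+1})=\sum_i\rho_i\Psi_i(x_{i+1})$, we have $\Sigma(W)=V$. This gives both necessity statements.

Write $S_i=(1-\alpha)I+\alpha S_i'$ with a common $\alpha\in(0,1)$, and fix $m\in My$. Let $f=(f_1,\dots,f_n)$ be a unit functional on $X$, and let $k\ge\max(\|y\|,\|m\|)$. Evaluate $f$ at $u-Nu+m$, where the only nonzero coordinate of $u$ is $u_{i+1}=v$ and $\|v\|\le k$. This gives
$$\langle v,f_{i+1}\rangle-\langle S_iv,f_i\rangle\ge\inf_{W_k}f-C_1,$$
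where $C_1$ is independent of $f$, $k$, and $v$. Also,
$$\langle S_iv,f_i\rangle\ge(1-\alpha)\langle v,f_i\rangle-\alpha k\|f_i\|-\|S_i0\|.$$
Combining these inequalities and taking the infimum over $v$, we obtain
$$\|f_{i+1}-(1-\alpha)f_i\|\le\alpha\|f_i\|+\frac{C-\inf_{W_k}f}{k},\tag{3.2}$$
where $C$ is independent of $f$ and $k$.

(i) Let $p\notin\overline{\mathcal S}$. By Theorem 3.3(i), some unit functional $f$ satisfies $\langle p,f\rangle<\inf_Wf$. Letting $k\to\infty$ in (3.2), we find $f_{i+1}=(1-\alpha)f_i+\alpha h_i$ with $\|h_i\|\le\|f_i\|$. Then $\|f_{i+1}\|\le\|f_i\|$ around the cycle, so all these norms are equal. Strict convexity gives $f_1=\dots=f_n$. Hence $\langle\Sigma p,f_1\rangle<\inf_Vf_1$, and $\Sigma p\notin\overline V$.

(ii) Replacing $S_i$ by $S_i+p_i$, we may assume $p=0$. Suppose that $0\in\operatorname{int}\operatorname{conv}V$ but $0\notin\mathcal S$. Take $f^l$ from Lemma 3.2, and pass to a subsequence along which $\|f^l_i\|\to r_i$ for each $i$. Letting $l\to\infty$ and then $k\to\infty$ in (3.2), we get
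$$f^l_{i+1}=(1-\alpha)f^l_i+\alpha h^l_i,\qquad \limsup_l\|h^l_i\|\le r_i .$$
As before, all $r_i$ are equal, and they are positive because $\|f^l\|=1$. Uniform convexity of $E^*$ yields $\|f^l_{i+1}-f^l_i\|\to0$. Since each $W_k$ is bounded, $\liminf_l\inf_{\Sigma(W_k)}f^l_1\ge0$. Lemma 2.6 now gives $r_1=0$, a contradiction. □

Uniqueness can fail at the critical constant, for instance in case (III) with $M_i=0$ and $p=0$. We show that it fails only on a small set of right-hand sides. The first lemma is a finite form of the classical diametral sequence argument (see [20]). We write $\bar x_k=(x_1+\dots+x_k)/k$ for the mean of a finite sequence of points of $X$.

**Lemma 3.6.** *Let $X$ be uniformly smooth. There is an integer $m\ge2$ such that, with $\eta=1/m$, no points $x_1,\dots,x_m\in X$ and $r>0$ satisfy*
$$\|x_i-x_k\|\le(1+\eta)r\quad(i,k\le m),\qquad\|x_{k+1}-\bar x_k\|\ge(1-\eta)r\quad(1\le k<m).$$

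*Proof.* Otherwise such points exist for every $m$, and we may normalize them so that $x_1=0$ and $r=1$. They define a sequence $(\xi_k)$ in an ultrapower of $X$ with $\|\xi_i-\xi_k\|\le1$ and $\|\xi_{k+1}-\bar\xi_k\|\ge1$.

A unit functional norming $\xi_{k+1}-\bar\xi_k$ must take the value $1$ at $\xi_{k+1}-\xi_i$ for every $i\le k$. Hence $\|\xi_{k+1}-y\|\ge1$ for all $y\in\operatorname{conv}\{\xi_1,\dots,\xi_k\}$. Thus $\operatorname{conv}\{\xi_k:k\ge1\}$ has diameter $1$, and each of its points is at distance $1$ from another. The ultrapower has the same modulus of smoothness as $X$, so this contradicts Lemma 2.3. □

**Lemma 3.7.** *Let $X$ be uniformly smooth, take $m$ and $\eta$ from Lemma 3.6, and put $\beta=\frac12(\eta/4)^m$. Let $G$ be the inverse of an accretive operator on $X$. Suppose that $U$ is an open ball of radius $s$ and that $G(U)$ lies in a closed ball of radius $r>0$. Then $U$ contains an open ball $U'$ of radius $\beta s$ such that $G(U')$ lies in a closed ball of radius $(1-\eta)r$.*

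*Proof.* Let $c$ be the center of the ball containing $G(U)$. We construct decreasing open balls $U_k$ of radii $s_k=(\eta/4)^ks$ and points $x_k$, starting from $U_0=U$ and $\bar x_0=c$. Let $\frac12U_k$ denote the concentric ball of half the radius.

If every point of $G(\frac12U_k)$ is within $(1-\eta)r$ of $\bar x_k$, we stop. Otherwise choose $q\in\frac12U_k$ and $x_{k+1}\in G(q)$ with $\|x_{k+1}-\bar x_k\|>(1-\eta)r$. Put $t=s_k/4$, and let $U_{k+1}$ be the open ball with center $q+t(x_{k+1}-c)/r$ and radius $\eta t$. Then $U_{k+1}\subset U_k$. For $p\in U_{k+1}$ and $y\in G(p)$, accretivity gives
$$\|y-x_{k+1}\|\le\Big\|y-x_{k+1}+\frac rt(p-q)\Big\|\le\|y-c\|+\eta r\le(1+\eta)r .$$
In particular, all later points are within $(1+\eta)r$ of $x_{k+1}$.

By Lemma 3.6, the construction stops at some $k<m$. Any ball of radius $\beta s$ inside $\frac12U_k$ has the required property. □

**Theorem 3.8.** *Let $E$ be uniformly smooth, and assume (H). There is a $\sigma$-porous set $Z\subset E^n$ such that, for every $p\in\mathcal S\setminus Z$, system (2.1) has exactly one solution $x^*$. Moreover, if $p^l\to p$ and $(x^l)$ is a bounded sequence with $p^l\in Lx^l$, then $x^l\to x^*$.*

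*Proof.* For $k\in\mathbb N$, let $G_k(p)=\{x\in L^{-1}(p):\|x\|\le k\}$. This is the inverse of an accretive operator. For $h\in\mathbb N$, let $Z_{k,h}$ be the set of $p$ such that $\operatorname{diam}G_k(U)>1/h$ for every neighborhood $U$ of $p$.

Choose $a\in\mathbb N$ with $2k(1-\eta)^a\le1/h$. Applying Lemma 3.7 $a$ times, we find in every open ball of radius $s$ an open ball $U'$ of radius $\beta^as$ with $\operatorname{diam}G_k(U')\le1/h$. This ball misses $Z_{k,h}$. Hence $Z=\bigcup_{k,h}Z_{k,h}$ is $\sigma$-porous.

Let $p\notin Z$ and $p\in Lx^*$, and let $p^l$ and $x^l$ be as in the statement. Choose $k\ge\|x^*\|+\sup_l\|x^l\|$. Since $p\notin Z_{k,h}$, we have $\limsup_l\|x^l-x^*\|\le1/h$ for every $h$. Thus $x^l\to x^*$. Applying this to constant sequences gives uniqueness. □

The constant in (H) is optimal, even for approximate solvability.

*Example 3.9.* Let $K$ be the closed unit ball of $E=\ell^2$, and let $P_K$ be the metric projection. By Lin and Sternfeld [24], there is a Lipschitz mapping $Q:K\to K$ with $\delta=\inf_K\|x-Qx\|>0$. For $0<t<1$, take $g_1=((1-t)I+tQ)P_K$ and $g_i=I$ for $i\ge2$. Let $A_i=0$, and let each $M_i$ be the normal cone operator of $K$.

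The product of the Lipschitz constants is at most $1+t\operatorname{Lip}Q$, which is arbitrarily close to $1$. Also $W=E^n$, since the $M_i$ are surjective. A solution of (2.1) satisfies $x_i=P_K(g_i(x_{i+1})+p_i)$, and hence
$$t\delta\le\|x_2-g_1(x_2)\|\le\sum_i\|p_i\|.$$
So (2.1) is unsolvable for all $p$ near $0$.

## 4. Convergence Analysis

We now show that the iteration of Wan et al. [4, Algorithm 4.1] converges strongly at the critical constant for the right-hand sides in Theorem 3.8.

*Algorithm 4.1.* Choose $x_{1,0}\in E$, numbers $\alpha_k\in[0,1]$, and errors $e_k\in E$. With $x_{n+1,k}=x_{1,k}$, compute
$$\begin{aligned}x_{i,k}&=R^{M_i}_{\rho_i}\big(B_i(x_{i+1,k},x_{i,k})+p_i\big),\qquad i=n,n-1,\dots,2,\\ x_{1,k+1}&=(1-\alpha_k)x_{1,k}+\alpha_kR^{M_1}_{\rho_1}\big(B_1(x_{2,k},x_{1,k})+p_1\big)+e_k .\end{aligned}$$

Under (H), each implicit step is uniquely solvable because $\kappa_i<1$. All steps are explicit in cases (I)–(III).

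**Theorem 4.2.** *Let $E$ be uniformly smooth, assume (H), and let $Z$ be the $\sigma$-porous set of Theorem 3.8. Suppose that*

(i) *$p\in\mathcal S\setminus Z$, which holds in particular if $p\in(\operatorname{int}\operatorname{conv}W)\setminus Z$;*

(ii) *$\sum_k\alpha_k(1-\alpha_k)=\infty$;*

(iii) *$\sum_k\|e_k\|<\infty$.*

*Then, for every starting point, $(x_{1,k},\dots,x_{n,k})$ converges strongly to the unique solution $x^*$ of (2.1).*

*Proof.* For $i\ge2$, let $\psi_i(u)$ be the solution $v$ of $v=R^{M_i}_{\rho_i}(B_i(u,v)+p_i)$. By (H), $\psi_i$ is Lipschitz with constant $\theta_i/(1-\kappa_i)$. Define
$$Tu=R^{M_1}_{\rho_1}\big(B_1(\psi_2\cdots\psi_n(u),u)+p_1\big).$$
Then
$$\operatorname{Lip}T\le\kappa_1+\theta_1\prod_{i=2}^n\frac{\theta_i}{1-\kappa_i}\le1.\tag{4.1}$$
Moreover, $Tx_1^*=x_1^*$ and $x_{1,k+1}=(1-\alpha_k)x_{1,k}+\alpha_kTx_{1,k}+e_k$. Hence
$$\|x_{1,k}-x_1^*\|\le\|x_{1,0}-x_1^*\|+\sum_l\|e_l\|,$$
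and all the sequences $(x_{i,k})$ are bounded.

Fix $K$, and let $(y_k)_{k\ge K}$ be the iteration without errors started at $y_K=x_{1,K}$. Since $T$ is nonexpansive, $\|y_k-x_{1,k}\|\le\sum_{l\ge K}\|e_l\|$. Lemma 2.4, applied to a ball about $x_1^*$, gives $\|y_k-Ty_k\|\to0$. Therefore
$$\limsup_k\|x_{1,k}-Tx_{1,k}\|\le2\sum_{l\ge K}\|e_l\|.$$
Letting $K\to\infty$, we obtain $\|x_{1,k}-Tx_{1,k}\|\to0$.

Put $u_k=Tx_{1,k}$ and $\hat x^k=(u_k,x_{2,k},\dots,x_{n,k})$. Then $p^k\in L\hat x^k$, where $p^k_i=p_i$ for $1<i<n$ and
$$\begin{aligned}p^k_1&=p_1+B_1(x_{2,k},x_{1,k})-B_1(x_{2,k},u_k),\\ p^k_n&=p_n+B_n(x_{1,k},x_{n,k})-B_n(u_k,x_{n,k}).\end{aligned}$$
By (H), $p^k\to p$. Theorem 3.8 gives $\hat x^k\to x^*$, and then also $x_{1,k}\to x_1^*$. □

Corollary 3.4 and Theorem 3.5 give the following consequence.

**Corollary 4.3.** *Let $E$ be uniformly smooth, and assume (H) and conditions (ii) and (iii) of Theorem 4.2. If $I-N$ or some $M_i$ is surjective, then for every $p$ outside a $\sigma$-porous set, (2.1) has a unique solution and Algorithm 4.1 converges strongly to it. In case (II), without any surjectivity assumption, the same holds for every $p$ outside a $\sigma$-porous set with $\Sigma p\in\operatorname{int}\operatorname{conv}V$.*

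*Remark 4.4.* (1) If the product inequality in (H) is strict, then (4.1) shows that $T$ is a strict contraction for every $p$. Then no right-hand side has to be excluded, and $\sum\alpha_k=\infty$ suffices. This is the situation of [4, Theorems 3.4 and 4.7].

(2) At the critical constant, $\sum\alpha_k=\infty$ does not suffice. Take $g_1=-I$, $g_i=I$ for $i\ge2$, $A_i=M_i=0$, $\alpha_k=1$, and $e_k=0$. The iterates then oscillate for every $p$, unless they start at the solution.

(3) The exceptional set cannot be removed from Theorem 4.2. Genel and Lindenstrauss [25] found a nonexpansive self-mapping $Q$ of a bounded closed convex set $K\subset\ell^2$ for which some orbit of $(I+Q)/2$ does not converge strongly. One may take $g_1=QP_K$, $g_i=I$ for $i\ge2$, $A_i=M_i=0$, and $p=0$. For $p\in\mathcal S\cap Z$, a solution can still be approximated strongly by applying Halpern's iteration to $T$ (see [26]).

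## 5. An Application

In this section we apply the existence theorems to compositions, and we show that the geometric hypothesis in Theorem 3.3(i) is necessary. For $T:E\to E$, write $d(T)=\inf_x\|x-Tx\|$. By a resolvent we mean $R^M_1$ for an $m$-accretive operator $M$.

**Theorem 5.1.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E^*$ is strictly convex.*

(b) *$\overline{\mathcal S}=\overline W$ for every system (2.1) satisfying (H).*

(c) *Whenever each of $T_1,\dots,T_n:E\to E$ is a resolvent or is averaged,*
$$\overline{\operatorname{ran}(I-T_1\cdots T_n)}=\overline{\operatorname{ran}(I-T_1)+\dots+\operatorname{ran}(I-T_n)}.$$

(d) *$d(T_1T_2)=0$ whenever $T_1$ and $T_2$ are resolvents and each has a fixed point.*

*If $E$ is uniformly smooth, then for mappings as in (c) we also have*
$$\operatorname{int}\operatorname{conv}\sum_i\operatorname{ran}(I-T_i)\subset\operatorname{ran}(I-T_1\cdots T_n).$$

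*Proof.* Theorem 3.3 gives (a)⇒(b), and (c)⇒(d) is immediate.

We prove (a)⇒(c) and the last assertion together. Put $T=T_1\cdots T_n$ and $V=\sum_i\operatorname{ran}(I-T_i)$. Telescoping shows that $\operatorname{ran}(I-T)\subset V$.

Write $T_i=R^{M_i}_1S_i$, where $M_i=0$ if $T_i$ is averaged and $S_i=I$ otherwise. Then $\operatorname{ran}(I-T_i)=\operatorname{ran}(I-S_i)+\operatorname{ran}M_i$. Add an index $0$ with $M_0=0$ and $S_0=I$, and consider the resulting system of type (II), with $n+1$ equations and $\rho_i=1$. Its set $V$ in Theorem 3.5 is the one just defined. A solution satisfies
$$x_0=x_1+p_0,\qquad x_i=R^{M_i}_1(S_ix_{i+1}+p_i)\quad(1\le i\le n),\qquad x_{n+1}=x_0 .$$
Consequently,
$$\|(I-T)x_0-p_0\|\le\sum_{i=1}^n\|p_i\|.$$
If $v\in\overline V$, Theorem 3.5(i) provides solvable right-hand sides converging to $(v,0,\dots,0)$, so $v\in\overline{\operatorname{ran}(I-T)}$. If $E$ is uniformly smooth and $v\in\operatorname{int}\operatorname{conv}V$, then $(v,0,\dots,0)$ itself is solvable by Theorem 3.5(ii), so $v\in\operatorname{ran}(I-T)$.

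It remains to show that (b) and (d) fail when (a) fails. The use of a nearly geodesic curve follows an idea of [12]. Let $f\ne h$ be unit functionals with $\|f+h\|=2$. Choose unit vectors $u_k$, $k\ge1$, with $f(u_k),h(u_k)\ge1-2^{-k}/12$. Let $\gamma:\mathbb R\to E$ be the continuous odd curve with $\gamma'=u_k$ on $(k-1,k)$. It is $1$-Lipschitz, and
$$|f(\gamma(s))-s|\le\tfrac1{12},\qquad|h(\gamma(s))-s|\le\tfrac1{12}\qquad(s\in\mathbb R).$$

Choose $v$ with $f(v)-h(v)=1$, and define
$$Q_1x=\gamma(f(x)),\qquad Q_2x=v+\gamma(h(x-v)).$$
These mappings are nonexpansive, with $Q_10=0$ and $Q_2v=v$. Hence the operators $M_i=I-Q_i$ are $m$-accretive, as in Lemma 2.5, and each has a zero. Consider system (III) with $n=2$ and $\rho_i=1$, that is,
$$p_1=2x_1-x_2-Q_1x_1,\qquad p_2=2x_2-x_1-Q_2x_2 .$$
Clearly $0\in W$. On the other hand,
$$(2f+h)(Q_1x_1)\ge3f(x_1)-\tfrac14,\qquad(f+2h)(Q_2x_2)\ge3h(x_2)+1-\tfrac14 .$$
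When we substitute these bounds, all terms involving $x_1$ and $x_2$ cancel, leaving
$$(2f+h)(p_1)+(f+2h)(p_2)\le-\tfrac12 .$$
Thus $\|p_1\|+\|p_2\|\ge1/6$ for every $p\in\mathcal S$, and (b) fails.

Finally, let $T_i=R^{M_i}_1$. Each $T_i$ has a fixed point. For any $x$, the pair $x_2=T_2x$, $x_1=T_1x_2$ solves the system with $p=(0,\,x-T_1T_2x)$. Hence $d(T_1T_2)\ge1/6$, and (d) fails. □

**Corollary 5.2.** *Let $E^*$ be strictly convex, and let each of $T_1,\dots,T_n:E\to E$ be a resolvent or averaged. Then $d(T_1\cdots T_n)$ does not depend on the order of the factors, and*
$$d(T_1\cdots T_n)\le d(T_1)+\dots+d(T_n).$$

*Proof.* By Theorem 5.1(c), $d(T_1\cdots T_n)=\operatorname{dist}\big(0,\sum_i\operatorname{ran}(I-T_i)\big)$. □
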